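# When LatTE Matches LoRA: Exact Adapter Dimension for Arbitrary Frozen Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Task Embedding (LatTE) adapts a frozen network by widening its layers, whereas LoRA adds a low-rank matrix to each weight. For linear networks, the two have been claimed to need the same adapter dimension. That argument and the LoRA theorem it uses both require square, invertible weights. We solve the problem for real linear networks with **arbitrary frozen weights**, of any shapes and ranks, and with a separate adapter dimension at each layer. Explicit rank inequalities characterize the targets that can be recovered exactly, and a simpler system characterizes those that can be approximated arbitrarily well. This gives closed formulas for the minimal uniform dimension of both methods. LoRA and LatTE with its trainable readout reach the same targets when the product of all layers after the first is surjective. In general, whenever LoRA can recover the target at all, it needs between one and two times the dimension of this version of LatTE, and both ends are attained. Exact recovery can cost more than arbitrarily accurate approximation, by a factor of at most $5/3$ up to rounding. LoRA attains this factor.

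## 1 Introduction

A basic measure of a parameter-efficient fine-tuning (PEFT) method is the adapter size it needs to reproduce a fully fine-tuned model. For LoRA (Hu et al., 2022), Zeng and Lee (2024) computed this size for a linear network $W_L\cdots W_1$ and a target $T$. Put $E=T-W_L\cdots W_1$. They assume that the weights are invertible, and that their product stays invertible when certain truncated singular value decompositions of $E$ are added to it. The best spectral error at rank $R$ is then $\sigma_{RL+1}(E)$.

Lee, Song and Gowda (2026) introduced LatTE, which borders each frozen matrix with trainable rows and columns. Their Theorem 1 asserts that LatTE and LoRA need the same dimension for exact recovery in linear models. Its proof also inverts products of weights. Moreover, it omits LatTE's trainable readout and arrives at the error $\sigma_{R(L-1)+1}(E)$, whose index differs from the one for LoRA. So the comparison needs a correction even for invertible weights, and it does not address networks with unequal widths or singular layers.

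The question behind both results is: *which linear maps can a given frozen network reach with a given adapter budget?* Without invertibility, the rank of $E$ no longer determines the answer. A frozen layer may discard a direction that the target needs. It may also spend its width on a direction that the target does not need, and adapters must then be spent on clearing it. We show that these obstructions can be counted exactly and that there are no others.

We make three contributions, all for real linear networks of depth $L\ge2$.

1. We give necessary and sufficient conditions for exact recovery, for every frozen network, target and allocation of auxiliary widths (Theorem 1). LoRA with layer-dependent ranks is a special case.
2. We determine the closure of the reachable set, which can be strictly larger than the set itself, and bound the extra budget needed to reach its points exactly (Theorem 2).
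3. We derive formulas for the minimal uniform dimension of LatTE and LoRA (Theorem 3). They give a sufficient condition for the claimed equality and a sharp replacement for it in general (Theorem 4).

## 2 Related Works

**Expressivity of Adapters.** The closest results are Lemma 1 of Zeng and Lee (2024) and Theorem 1 of Lee et al. (2026), described above. Chen et al. (2026, Proposition G) allow one singular frozen matrix under multiplicative updates. They show that $W+\Delta$ is a product $(I+\Delta_k)\cdots(I+\Delta_1)W$ with $\operatorname{rank}\Delta_i\le r$ exactly when $\ker W\subseteq\ker\Delta$, and that the least such $k$ is $\lceil\operatorname{rank}\Delta/r\rceil$. Factorizations of this kind go back to Dieudonné (1955). We therefore do not claim the count $\lceil\operatorname{rank}E/L\rceil$ for LoRA on invertible weights as new. Li et al. (2026) compare the images of many PEFT methods in weight space. Our object is the end-to-end map of a chain of arbitrary frozen matrices, for which we know of no earlier characterization.

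**Geometry of Linear Networks.** A fully trainable linear network represents the closed set of matrices whose rank is at most its smallest width (see Trager et al., 2020). The ranks of consecutive products classify chains of matrices up to changes of basis, and Pepin Lehalleur and Rimányi (2024) use them to study the fibers of the product map. These ranks also enter our conditions, together with ranks that describe the position of the target relative to the chain.

**Tools.** One step of our construction is Wedderburn's rank-one reduction (see Chu et al., 1995). We use the rank inequalities of Sylvester and Frobenius, and we borrow the word *border* from the theory of tensor rank.

## 3 Our Method

Let $L\ge2$, let $V_i=\mathbb R^{d_i}$, and fix frozen maps $W_i:V_{i-1}\to V_i$ for $1\le i\le L$. We call the indices $0,\dots,L$ *nodes*. Choose auxiliary widths $r_1,\dots,r_{L-1}\ge0$ and set $r_0=r_L=0$. Following Lee et al. (2026), an *expansion* consists of matrices

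$$\mathbf W_i=\begin{bmatrix}W_i&B_i\\A_i&C_i\end{bmatrix}:V_{i-1}\oplus\mathbb R^{r_{i-1}}\to V_i\oplus\mathbb R^{r_i},$$

with $A_i,B_i,C_i$ arbitrary. A target $T:V_0\to V_L$ is *reachable* if $T=\mathbf W_L\cdots\mathbf W_1$ for some expansion.

Write $W_{p\to q}=W_q\cdots W_{p+1}$, with $W_{p\to p}=I$. Put

$$M=W_{0\to L},\quad E=T-M,\quad N=\ker T\cap\ker M,\quad J=\operatorname{im}T+\operatorname{im}M.$$

The answer depends only on the following integers:

$$
\begin{aligned}
t&=\operatorname{rank}T,\qquad e=\operatorname{rank}E, & w_{pq}&=\operatorname{rank}W_{p\to q},\\
a_q&=\dim T(\ker W_{0\to q}), & b_p&=\dim(\operatorname{im}T+\operatorname{im}W_{p\to L})-w_{pL},\\
x_q&=\dim W_{0\to q}N, & y_p&=\dim(\operatorname{im}T+\operatorname{im}W_{p\to L})-\dim J.
\end{aligned}
$$

Here $a_q$ counts needed input directions that the frozen network has lost by node $q$, and $x_q$ counts directions that it still carries there although both $T$ and $M$ ignore them. The numbers $b_p$ and $y_p$ are their counterparts on the output side.

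A *window* is a pair $[p,q]$ with $1\le p\le q\le L-1$. The total, prefix, suffix and window budgets are

$$\rho=\sum_i r_i,\qquad \alpha_q=\sum_{i\le q}r_i,\qquad \beta_p=\sum_{i\ge p}r_i,\qquad \gamma_{pq}=\sum_{i=p}^q r_i .$$

We write $s_+=\max(s,0)$. All proofs are in Appendix A.

### 3.1 Exact recovery

**Theorem 1.** *For arbitrary frozen weights and auxiliary widths, $T$ is reachable if and only if there are integers $n_1,n_2\ge0$ such that, for all windows $[p,q]$,*

$$a_q\le\alpha_q,\qquad b_p\le\beta_p,\tag{C1}$$

$$t+(x_q-n_1)_++(y_p-n_2)_+\le w_{pq}+\gamma_{pq},\tag{C2}$$

$$e+n_1+n_2\le\rho.\tag{C3}$$

Informally, (C1) says that missing directions must be supplied on the correct side of each node. Condition (C2) says that each window must carry the target together with the unwanted directions that remain after $n_1$ input directions and $n_2$ output directions have been cleared. Condition (C3) says that clearing is paid for in addition to the rank of $E$.

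### 3.2 Approximate recovery

**Theorem 2.** *For arbitrary frozen weights and auxiliary widths, $T$ is a limit of reachable targets if and only if, for all windows $[p,q]$,*

$$e\le\rho,\qquad a_q\le\alpha_q,\qquad b_p\le\beta_p,\qquad t\le w_{pq}+\gamma_{pq}.\tag{1}$$

*Every such $T$ becomes reachable when $\lfloor2\rho/3\rfloor$ further auxiliary coordinates are added, however they are distributed among the hidden nodes.*

Thus, in any matrix norm, the infimum of the approximation error is the distance from the target to the set defined by (1).

### 3.3 Comparison with LoRA

We compare three methods with a uniform adapter dimension $R$.

- **Bare LatTE** has $r_1=\dots=r_{L-1}=R$. This is the model in the proof of Lee et al. (2026).
- **Full LatTE** also has an auxiliary output in $\mathbb R^R$, which is added to the main output through a trainable readout matrix. This is their default architecture.
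- **LoRA** computes $(W_L+\Delta_L)\cdots(W_1+\Delta_1)$ with $\operatorname{rank}\Delta_i\le R$.

The default LatTE also appends a learned constant to the input. In a linear network this contributes only a constant to the output, so we set it to zero without losing any linear target.

Full LatTE and LoRA are themselves expansions of chains padded with identity maps. Their budgets per unit of $R$ are as follows.

| Method | $\hat\rho$ | $\hat\alpha_q$ | $\hat\beta_p$ | $\hat\gamma_{pq}$ |
|---|---|---|---|---|
| Bare LatTE | $L-1$ | $q$ | $L-p$ | $q-p+1$ |
| Full LatTE | $L$ | $q$ | $L-p+1$ | $q-p+1$ |
| LoRA | $L$ | $q$ | $L-p$ | $q-p$ |

*Table 1: Budgets per unit of adapter dimension.*

For a given method, let $R^*$ be the least $R$ at which it recovers $T$. Let the *border dimension* $\underline R$ be the least $R$ at which it approximates $T$ arbitrarily well. Put $D_{pq}=t-w_{pq}$, and read $s/0$ as $\infty$ for $s>0$ and as $0$ otherwise.

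**Theorem 3.** *For each of the three methods, Theorem 1 and criterion (1) hold with budgets equal to $R$ times those of Table 1. Hence, for arbitrary frozen weights and targets,*

$$\underline R=\left\lceil\max\left\{\frac e{\hat\rho},\ \frac{a_q}{\hat\alpha_q},\ \frac{b_p}{\hat\beta_p},\ \frac{D_{pq}}{\hat\gamma_{pq}}\right\}\right\rceil,$$

$$R^*=\left\lceil\max\left\{\underline R,\ \frac{e+D_{pq}+x_q+y_p}{\hat\rho+\hat\gamma_{pq}},\ \frac{e+D_{pq}+x_q+D_{p'q'}+y_{p'}}{\hat\rho+\hat\gamma_{pq}+\hat\gamma_{p'q'}}\right\}\right\rceil,$$

*where the maxima range over all windows $[p,q]$ and $[p',q']$. Moreover, $\underline R\le R^*\le\lceil5\underline R/3\rceil$.*

Denote the three values of $R^*$ by $R_{\rm bare}$, $R_{\rm full}$ and $R_{\rm LoRA}$. The first two are always finite.

**Theorem 4.**

*(a) If $t>\min_i d_i$, then $R_{\rm LoRA}=\infty$. Otherwise,*

$$R_{\rm full}\le R_{\rm LoRA}\le2R_{\rm full},\qquad R_{\rm full}\le R_{\rm bare}\le\Big\lceil\tfrac{L}{L-1}R_{\rm LoRA}\Big\rceil.$$

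*(b) If $W_L\cdots W_2$ is surjective, then full LatTE and LoRA reach the same targets at every $R$, and*

$$R_{\rm full}=R_{\rm LoRA}=\Big\lceil\max_{1\le q<L}\big\{\tfrac eL,\tfrac{a_q}q\big\}\Big\rceil,\qquad R_{\rm bare}=\Big\lceil\max_{1\le q<L}\big\{\tfrac e{L-1},\tfrac{a_q}q\big\}\Big\rceil.$$

## 4 Worked Examples

### 4.1 Invertible Weights

If all $W_i$ are invertible, then every $a_q$ is zero. For every target,

$$R_{\rm full}=R_{\rm LoRA}=\lceil e/L\rceil,\qquad R_{\rm bare}=\lceil e/(L-1)\rceil.$$

For invertible weights, the equality asserted by Lee et al. (2026) is therefore true of their default architecture. It can fail for the model in their proof, for example when $L=e=2$.

### 4.2 The Factor Two

Let $d_0=\dots=d_{L-1}=d$ and $d_L=2d$. Suppose that $W_1,\dots,W_{L-1}$ and $[T\ \ W_L]$ are invertible, as they are for almost all weights and targets of these shapes. On all windows, $t=e=w_{pq}=b_p=d$ and $a_q=x_q=y_p=0$. Hence

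$$R_{\rm LoRA}=d,\qquad R_{\rm full}=\lceil d/2\rceil.$$

The same gap occurs with square weights and no readout. Take $(W_1,W_2,W_3)=(I_d,0,I_d)$ and $T=I_d$. Then $e=a_2=b_1=D_{12}=d$, and all other invariants in the formulas of Theorem 3 vanish. So $R_{\rm LoRA}=d$ and $R_{\rm bare}=R_{\rm full}=\lceil d/2\rceil$.

### 4.3 The Factor Five Thirds

Let $L=3$. Take the direct sum of $k\ge1$ copies of the instance

$$W_1=\begin{bmatrix}1&0\end{bmatrix},\quad W_2=0,\quad W_3=\begin{bmatrix}1\\0\end{bmatrix},\quad T=\begin{bmatrix}0&0\\0&1\end{bmatrix}$$

and $2k$ copies of the scalar instance with all weights $1$ and target $2$. Then

$$t=e=w_{11}=w_{22}=3k,\quad w_{12}=2k,\quad a_1=a_2=b_1=b_2=x_1=y_2=k.$$

For LoRA this gives $\underline R=k$. The windows $[1,1]$ and $[2,2]$ have zero budget, so they force $n_1\ge k$ and $n_2\ge k$. By (C3), $3R^*\ge5k$, and hence $R^*=\lceil5k/3\rceil$. The constant $5/3$ in Theorem 3 is therefore optimal for LoRA. Since LoRA is an expansion, the constant $2/3$ in Theorem 2 cannot be lowered either.

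Uniform LatTE can also have $\underline R<R^*$. Let $L=4$. Sum two copies of the chain $(I_2,[1\ \ 0],0,1)$ with target $[0\ \ 1]$ and one scalar chain of ones with target $2$. Here $t=e=3$, $(a_1,a_2,a_3)=(0,2,2)$ and $(b_1,b_2,b_3)=(2,2,0)$. Also $w_{13}=w_{23}=1$, while every other window has rank at least $3$. So bare LatTE satisfies (1) at $R=1$. But $w_{22}=3$ and $x_2=2$ force $n_1\ge1$, which violates (C3).

## 5 Conclusion

For linear networks, widening and low-rank perturbation are two instances of one problem, and finitely many rank inequalities solve it for all frozen weights. The methods differ only in the budgets of Table 1. Full LatTE never needs a larger dimension than LoRA. It needs the same dimension when $W_L\cdots W_2$ is surjective, and on targets that LoRA can reach it saves at most a factor of two.

## Limitations

**Linear networks only.** The theorems do not cover nonlinear activations or attention. They also allow the blocks $C_i$ to be trained, so they do not characterize the variant with $C_i=0$.

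**Existence only.** We bound neither the norms of the adapters nor the cost of finding them by training. The conditions involve exact ranks, and we give no general closed formula for the distance to the set (1).

## Ethics and Broader Impact

This work is mathematical. It involves no data, trained models or human subjects.

## References

- Ying Chen, Aoxi Li, Jihun Kim, and Javad Lavaei. 2026. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659.
- Moody T. Chu, Robert E. Funderlic, and Gene H. Golub. 1995. A rank-one reduction formula and its applications to matrix factorizations. *SIAM Review*, 37(4):512–530.
- Jean Dieudonné. 1955. Sur les générateurs des groupes classiques. *Summa Brasiliensis Mathematicae*, 3.
- Edward J. Hu et al. 2022. LoRA: Low-rank adaptation of large language models. In *ICLR*.
- Junhyun Lee, Seoha Song, and Dhananjaya Gowda. 2026. Latent Task Embedding: Geometric expansion for single-path multi-task PEFT.
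- Xiaoyu Li, Zhizhou Sha, Chiwun Yang, and Dai Shi. 2026. A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728.
- Simon Pepin Lehalleur and Richárd Rimányi. 2024. Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920.
- Matthew Trager, Kathlén Kohn, and Joan Bruna. 2020. Pure and spurious critical points: A geometric study of linear networks. In *ICLR*. arXiv:1910.01671.
- Yuchen Zeng and Kangwook Lee. 2024. The expressive power of low-rank adaptation. In *ICLR*. arXiv:2310.17513.

## A Proof of Theorems

### A.1 Preliminaries

Write $[X;Y]$ for vertical stacking. By rank–nullity,

$$a_q=\operatorname{rank}[T;W_{0\to q}]-w_{0q},\qquad x_q=\operatorname{rank}[T;W_{0\to q}]-\operatorname{rank}[T;M].$$

The numbers $b_p,y_p$ are the analogous expressions with $W_{p\to L}$ and horizontal stacking. Transposing all matrices and reversing the chain therefore exchanges $a$ with $b$, $x$ with $y$, and $\alpha$ with $\beta$. It preserves reachability. We call this operation *duality*.

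Put $m=\operatorname{rank}M$, $\mu=\operatorname{rank}[T;M]-t\ge0$ and $\nu=\dim J-t\ge0$. Then

$$x_q=a_q+w_{0q}-t-\mu,\qquad y_p=b_p+w_{pL}-t-\nu.\tag{2}$$

Frobenius's rank inequality reads

$$w_{iq}+w_{pj}\le w_{pq}+w_{ij}\qquad(i\le p\le q\le j).\tag{3}$$

Call a pair $(n_1,n_2)$ of nonnegative integers *admissible* if it satisfies (C2) for all windows. Call it *minimal* if it has the least sum among admissible pairs.

**Lemma 1.** *Let $0\le p\le q\le L$.*

*(a) We have $a_q,b_p\le e$. The sequences $a,y$ are nondecreasing, and $b,x$ are nonincreasing.*

*(b) The number $\lambda_{pq}=\dim(\operatorname{im}W_{p\to q}\cap\ker W_{q\to L})-x_q$ is nonnegative, and*

$$t+x_q+y_p-w_{pq}=b_p-\nu-\lambda_{pq}\le\min(a_q,b_p).$$

*In particular, a window with $\min(a_q,b_p)\le\gamma_{pq}$ satisfies (C2) for every pair.*

**Proof.** (a) We have $T=E$ on $\ker W_{0\to q}$, so $a_q\le e$, and $b_p\le e$ is dual. Monotonicity follows from the definitions.

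(b) The intersection contains $W_{0\to q}N$ and has dimension $w_{pq}-w_{pL}$. The formula for $y_p$ in (2) gives the identity, and hence the bound by $b_p$. The bound by $a_q$ is dual. ∎

**Lemma 2.** *Suppose that (C1) holds and $(n_1,n_2)$ is minimal. Then, for $1\le k<L$,*

$$n_1\le x_k+\alpha_k-a_k,\qquad n_2\le y_k+\beta_k-b_k.$$

**Proof.** By duality it suffices to prove the first bound. Put $n=x_k+\alpha_k-a_k\ge x_k$. We show that $(n,n_2)$ is admissible.

If $x_q\le n$, the inequality for $[p,q]$ follows from that for $(n_1,n_2)$. Otherwise $x_q>x_k$, so $q<k$. By (2), (C1) and (3),

$$x_q-n=a_q-\alpha_k+w_{0q}-w_{0k}\le\gamma_{pq}-\gamma_{pk}+w_{pq}-w_{pk}.$$

The window $[p,k]$ gives $t+(y_p-n_2)_+\le w_{pk}+\gamma_{pk}$. Adding the two inequalities proves (C2) for $[p,q]$. ∎

### A.2 Theorem 1: necessity

*Every reachable target satisfies (C1)–(C3).*

**Proof.** Fix an expansion with product $T$. Write $\mathbf W_i\cdots\mathbf W_1=[X_i;Z_i]$, where $X_i$ takes values in $V_i$ and $Z_i$ in $\mathbb R^{r_i}$. Thus $X_0=I$, $Z_0=0$ and $X_L=T$. Iterating $X_i=W_iX_{i-1}+B_iZ_{i-1}$ gives

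$$X_q=W_{p\to q}X_p+\sum_{k=p}^{q-1}W_{k+1\to q}B_{k+1}Z_k.\tag{4}$$

Put $H_k=W_{k+1\to L}B_{k+1}$, $H=[H_1\ \cdots\ H_{L-1}]$ and $Z=[Z_1;\dots;Z_{L-1}]$. Then $E=HZ$, with inner dimension $\rho$. Define

$$n_1=\operatorname{rank}Z-e\ge0,\qquad n_2=\operatorname{rank}H-e\ge0.$$

Sylvester's inequality $\operatorname{rank}H+\operatorname{rank}Z-\rho\le e$ is (C3).

An input in $\ker W_{0\to q}$ that is killed by $Z_1,\dots,Z_q$ has zero state at node $q$, so it is killed by $T$. Hence $a_q\le\alpha_q$. Duality gives the rest of (C1).

For (C2), put $N_0=N\cap\ker Z$ and $J_0=J+\operatorname{im}H$. Since $N\subseteq\ker E$ and $\ker Z$ has codimension $n_1$ in $\ker E$, we have $\dim N/N_0\le n_1$. Since $\operatorname{im}E\subseteq J\cap\operatorname{im}H$, we have $\dim J_0/J\le n_2$.

Fix a window $[p,q]$, and let $K\subseteq V_p$ be the preimage of $J_0$ under $W_{p\to L}$. It contains $\ker W_{p\to q}$, and its codimension is

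$$\dim(\operatorname{im}W_{p\to L}+J_0)-\dim J_0\ge(y_p-n_2)_+.$$

Therefore

$$\dim W_{p\to q}K\le w_{pq}-(y_p-n_2)_+,\qquad\dim W_{0\to q}N_0\ge(x_q-n_1)_+.\tag{5}$$

Equation (4) with last index $L$ shows that $\operatorname{im}X_p\subseteq K$.

Let $Y=\bigcap_{k=p}^q\ker Z_k$. It contains $N_0$ and has codimension at most $\gamma_{pq}$. By (4), $X_qY\subseteq W_{p\to q}K$, and $X_q=W_{0\to q}$ on $N_0$. On $Y$ the auxiliary state at node $q$ is zero, so $T|_Y$ factors through $X_q|_Y$. Since $TN_0=0$,

$$t-\gamma_{pq}\le\dim TY\le\dim X_qY-\dim X_qN_0\le\dim W_{p\to q}K-\dim W_{0\to q}N_0.$$

Together with (5), this is (C2). ∎

### A.3 Theorem 1: sufficiency

*Every target satisfying (C1)–(C3) is reachable.*

**Proof.** We induct on $\rho$, over all chains at once. If $\rho=0$, then $e=0$ and $T=M$.

Otherwise, take $(n_1,n_2)$ minimal, and let $l$ be the last node with $r_l>0$. A window with $q\ge l$ has $\gamma_{pq}=\beta_p$, so by Lemma 1(b) it imposes no condition on the pair. In particular, the pair is $(0,0)$ if $l=1$.

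**Adding one coordinate.** We will choose a functional $u$ on $V_{l-1}$ and a vector $c\in V_{l+1}$, and replace

$$W_l\ \text{ by }\ [W_l;u],\qquad W_{l+1}\ \text{ by }\ [W_{l+1}\ \ c],\qquad r_l\ \text{ by }\ r_l-1.$$

Primes refer to this new instance, whose target is still $T$. Each of its expansions is an expansion of the original instance. It therefore suffices to make it satisfy (C1)–(C3).

Put

$$U=\operatorname{im}T,\qquad P=W_{0\to l-1},\qquad\phi=W_{l-1\to L},\qquad G=P(\ker E).$$

Let $F_p=\operatorname{im}W_{p\to l-1}$ for $0\le p<l$, and $S_p=\operatorname{im}W_{p\to L}$ for $0\le p\le l$. Then

$$G\subseteq F_0\subseteq\dots\subseteq F_{l-1},\qquad\phi G=T(\ker E)\subseteq U,\qquad b_p=t-\dim(U\cap S_p).$$

With $v=W_{l+1\to L}c$, the new instance has

$$\phi'=\phi+vu,\qquad E'=E-vuP,\qquad S'_p=\phi'F_p\ \ (p<l),\qquad S'_l=S_l+\mathbb Rv.$$

Any $v\in U+\operatorname{im}\phi$ can be obtained. Indeed, $b_{l+1}=0$, either by (C1) or because $l+1=L$, so $U+\operatorname{im}\phi\subseteq\operatorname{im}W_{l+1\to L}$.

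It is enough to find $u$, $v$ and integers $n'_1,n'_2\ge0$ such that:

1. $e'+n'_1+n'_2\le\rho-1$;
2. $b'_p\le\beta_p-1$ for $1\le p\le l$;
3. the new instance satisfies (C2) for windows with $q<l$.

To see this, note that the suffix inequalities with $p>l$ and the prefix inequalities with $q<l$ are unchanged. For $q\ge l$, we have $a'_q\le e'\le\rho-1=\alpha'_q$. Windows with $q\ge l$ follow from the suffix inequalities and Lemma 1(b).

For $q<l$, the numbers $w_{pq}$ and $\gamma_{pq}$ are unchanged. So requirement 3 holds if $(x_q-n_1)_+$ and $(y_p-n_2)_+$ do not increase. Below, statements about $x',y'$ concern only indices smaller than $l$.

Call $p\in\{1,\dots,l\}$ *tight* if $b_p=\beta_p$. A tight $p$ has $b_p\ge1$. Requirement 2 holds if no $b_p$ increases and each tight one decreases.

We use two facts.

**(F1)** *If $G=F_0$, then $e=a_{l-1}\le\alpha_{l-1}\le\rho-1$.*

In this case $V_0=\ker E+\ker P$, so $\operatorname{im}E=E(\ker P)=T(\ker P)$. When $l=1$, note that $a_0=\alpha_0=0$.

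**(F2)** *Suppose that $u(G)=0$, $u(Pz)=1$ and $v=Ez$. Then $e'=e-1$. If also $Tz\notin T(\ker E)$, then $x'=x$.*

We have $z\notin\ker E$ and $E'=E(I-zuP)$, so $\ker E'=\ker E\oplus\mathbb Rz$. Under the additional hypothesis, $N'=\ker T\cap\ker E'=N$.

**Case 1: $T(\ker E)=U$.** If $G=F_0$, take $u=0$ and $v=0$. Otherwise choose $z$ with $Pz\notin G$, and take $u,v$ as in (F2). Either way $e'\le\rho-1$, and $U=\phi G=\phi'G\subseteq\operatorname{im}M'$. So every $b'_p$ is zero. By Lemma 1(b), all three requirements hold with the pair $(0,0)$.

**Preparation for the other cases.** Assume from now on that $T(\ker E)\ne U$. A real vector space is not a finite union of proper subspaces. We can therefore fix $z\in V_0$ such that:

- $Tz\notin T(\ker E)$;
- $Tz\notin S_p$ for every $0\le p\le l$ with $b_p>0$;
- $Mz\notin U$ if $\operatorname{im}M\not\subseteq U$;
- $Pz\notin G$ if $G\ne F_0$.

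We always take $v=Tz-\phi f$ for some $f\in V_{l-1}$. Then $S'_l=S_l+\mathbb RTz$, so $b'_l=(b_l-1)_+$. Requirement 2 thus needs checking only for $p<l$.

**(F3)** *Suppose that $u$ vanishes on $\phi^{-1}(U)$, that $u(f)=1$, and that $v=Tz-\phi f$. For every $p<l$ with $f\in F_p$,*

$$b'_p\le(b_p-1)_+,\qquad\dim(U+S'_p)=\dim(U+S_p)-1.$$

The maps $\phi'$ and $\phi$ agree on $\phi^{-1}(U)$, and $\phi'f=Tz$. Hence $S'_p$ contains $(U\cap S_p)+\mathbb RTz$, which proves the first assertion. The identity $\phi'g=\phi(g-u(g)f)+u(g)Tz$ gives $\phi'^{-1}(U)=\phi^{-1}(U)\oplus\mathbb Rf$. The second assertion now follows from

$$\dim(U+S_p)=t+\dim F_p-\dim(F_p\cap\phi^{-1}(U)).$$

**Case 2: $\operatorname{im}M\not\subseteq U$.** Take $f=Pz$, which lies outside $\phi^{-1}(U)$, and take $u,v$ as in (F3). Then $v=Ez$ and $u(G)=0$, so (F2) gives $e'=e-1$ and $x'=x$. Since $f\in F_0$, (F3) applies to every $0\le p<l$. It gives requirement 2. It also gives $y'=y$, because $y_p=\dim(U+S_p)-\dim(U+S_0)$. Keep the pair $(n_1,n_2)$.

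In the remaining cases $\operatorname{im}M\subseteq U$, so $J=U$ and $\nu=0$.

**Case 3: $n_2>0$.** By minimality, some $y_k$ with $1\le k<l$ is positive. Let $k$ be the least such index. Choose $f\in F_k\setminus\phi^{-1}(U)$, and take $u,v$ as in (F3).

For $0\le p<k$ we have $F_p\subseteq\phi^{-1}(U)$, so $\phi'=\phi$ on $F_p$. In particular $M'=M$, $e'=e$ and $x'=x$. Applying (F3) for $p\ge k$, we find that $y'_p=(y_p-1)_+$ for all $p<l$.

By Lemma 2, each tight $p$ has $y_p\ge n_2>0$, and hence $p\ge k$. So (F3) also gives requirement 2. The pair $(n_1,n_2-1)$ meets requirements 1 and 3.

**Preparation for the last two cases.** Now $n_2=0$. Take $v=Ez$, which lies in $U$. Then $U+S'_p=U+S_p$ for $0\le p<l$, and therefore

$$y'=y,\qquad b'_p-b_p=\dim S_p-\dim S'_p.\tag{6}$$

**(F4)** *If $u$ does not vanish on $F_p\cap\ker\phi$, then $b'_p=(b_p-1)_+$.*

The hypothesis gives $v\in S'_p$. Hence $S'_p=S_p+\mathbb Rv=S_p+\mathbb RTz$.

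**Case 4: $n_1>0$ and $x_{l-1}>0$.** The subspace $PN$ is nonzero and lies in $F_0\cap\ker\phi$. Choose $u$ not vanishing on it. Then (F4) gives requirement 2. Also $e'\le e$, since $v\in\operatorname{im}E$.

We have $b_0>0$, since otherwise every $b_p$ would vanish and the minimal pair would be $(0,0)$. Thus $Tz\notin S_0$, and so $v\notin\operatorname{im}M$. It follows that $\ker M'=\ker M\cap\ker(uP)$ and $N'=N\cap\ker(uP)$.

For $q<l$, the functional $uP$ factors through $W_{0\to q}$ and is nonzero on $N$. Hence $x'_q=x_q-1$. Use the pair $(n_1-1,0)$.

**Case 5: $n_1=0$ or $x_{l-1}=0$.** For a tight $p<l$, condition (C2) on $[p,l-1]$ gives

$$t+x_{l-1}+y_p-w_{p,l-1}\le\gamma_{p,l-1}<\beta_p=b_p.$$

Since $\nu=0$, Lemma 1(b) yields $\lambda_{p,l-1}>0$. That is, $F_p\cap\ker\phi$ strictly contains $PN=G\cap\ker\phi$. Choose $g_p\in(F_p\cap\ker\phi)\setminus G$.

For each $1\le p<l$ with $b_p=0$, choose instead $g_p\in F_p$ with $\phi g_p=Tz$. Again $g_p\notin G$, because $Tz\notin\phi G$.

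Choose $u$ vanishing on $G$ and nonzero at all these $g_p$. If $G\ne F_0$, require also $u(Pz)\ne0$, and scale so that $u(Pz)=1$. If $G=F_0$, then $u(Pz)=0$, and we scale by a nonzero factor so that no $u(g_p)$ equals $-1$. In both situations,

$$1+u(g_p-Pz)\ne0\quad\text{whenever }b_p=0.$$

We check requirement 2 for $1\le p<l$.

- If $p$ is tight, apply (F4).
- If $b_p=0$, then $\phi'=\phi\,(I+(g_p-Pz)u)$. The second factor restricts to an automorphism of $F_p$, so $S'_p=S_p$.
- For any other $p$, we have $v\notin S_p$. Hence $F_p\cap\ker\phi'\subseteq\ker\phi$, and (6) gives $b'_p\le b_p$.

Keep the pair $(n_1,0)$. If $G\ne F_0$, then (F2) and (6) give requirements 1 and 3.

If $G=F_0$, then $M'=M$, so $e'=e$ and $x'=x$. Requirement 3 follows from (6). Moreover, $n_1\le\alpha_{l-1}-a_{l-1}$. This follows from (F1) if $n_1=0$, and otherwise from Lemma 2, since then $l\ge2$ and $x_{l-1}=0$. By (F1), $e+n_1\le\alpha_{l-1}\le\rho-1$, which is requirement 1.

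The five cases are exhaustive, so the induction is complete. ∎

### A.4 Theorem 2

Put $\theta_{pq}=t-w_{pq}-\gamma_{pq}$. Expanding the positive parts shows that (C2) is equivalent to

$$\theta_{pq}\le0,\qquad\theta_{pq}+x_q\le n_1,\qquad\theta_{pq}+y_p\le n_2,\qquad\theta_{pq}+x_q+y_p\le n_1+n_2.$$

Admissible pairs therefore exist exactly when all $\theta_{pq}\le0$. As $x_q,y_p\ge0$, their least sum is then

$$n^*=\max\{0,\ \ \theta_{pq}+x_q+y_p,\ \ \theta_{pq}+x_q+\theta_{p'q'}+y_{p'}\},\tag{7}$$

with the maximum over all windows $[p,q]$ and $[p',q']$.

Since $T(\ker M)\subseteq\operatorname{im}T\cap\operatorname{im}E$, the number

$$\kappa=\dim(\operatorname{im}T\cap\operatorname{im}E)-\dim T(\ker M)=e+m-t-\mu-\nu$$

is nonnegative. The second expression shows that it is invariant under duality.

**Lemma 3.** *If (1) holds, then $n^*\le2\rho/3$ and $n^*\le\rho-e+\kappa$.*

**Proof.** Both bounds are nonnegative, so it remains to bound the other terms of (7).

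*One window.* Lemma 1(b) gives

$$\theta_{pq}+x_q+y_p\le\min(\alpha_q,\beta_p)-\gamma_{pq}=\min(\alpha_{p-1},\beta_{q+1})\le\rho/2.\tag{8}$$

By (2), (3) and $\alpha_q+\beta_p-\gamma_{pq}=\rho$,

$$
\begin{aligned}
\theta_{pq}+x_q+y_p&=(a_q+b_p-\gamma_{pq})+(w_{0q}+w_{pL}-w_{pq})-t-\mu-\nu\\
&\le\rho+m-t-\mu-\nu=\rho-e+\kappa.
\end{aligned}
$$

*Two windows.* Let $s=\theta_{pq}+x_q+\theta_{p'q'}+y_{p'}$. If $p'<p$, then $y_{p'}\le y_p$ and $\theta_{p'q'}\le0$, so $s$ is at most the one-window term for $[p,q]$. If $q'<q$, it is likewise at most the term for $[p',q']$. So assume $p\le p'$ and $q\le q'$. Abbreviate

$$\alpha=\alpha_{p-1},\qquad\gamma=\gamma_{pq'},\qquad\beta=\beta_{q'+1},\qquad\text{so that }\alpha+\gamma+\beta=\rho.$$

By (8), $s\le\alpha+\beta$. Next, (2), the monotonicity of $b$ and (3) give

$$y_{p'}-y_p\le w_{p'L}-w_{pL}\le w_{p'q'}-w_{pq'}.$$

Hence $\theta_{p'q'}+y_{p'}\le t-w_{pq'}+y_p\le\gamma+y_p$, and (8) yields $s\le\alpha+\gamma$. Dually, $s\le\beta+\gamma$. Adding the three bounds gives $3s\le2\rho$.

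Finally, (2) and (3) give

$$\theta_{pq}+x_q=a_q-\gamma_{pq}-\mu+w_{0q}-w_{pq}\le\alpha-\mu+w_{0q'}-w_{pq'}.$$

Dually, $\theta_{p'q'}+y_{p'}\le\beta-\nu+w_{pL}-w_{pq'}$. Add these, and use $w_{0q'}+w_{pL}\le w_{pq'}+m$ and $-w_{pq'}\le\gamma-t$. The result is $s\le\rho+m-t-\mu-\nu=\rho-e+\kappa$. ∎

**Proof of Theorem 2.** Let $\mathcal V$ be the set of targets satisfying (1). If $T\in\mathcal V$, Lemma 3 gives $e+n^*\le\rho+\lfloor2\rho/3\rfloor$. Increasing widths preserves (C1) and (C2), so Theorem 1 proves the last assertion.

The set $\mathcal V$ is closed, because it is defined by upper bounds on the ranks of matrices that depend affinely on $T$. It contains every reachable target by Theorem 1. It remains to prove that reachable targets are dense in it.

We claim that every unreachable $T\in\mathcal V$ has arbitrarily close points of $\mathcal V$ at which $\dim N+\operatorname{codim}J$ is smaller. This is a nonnegative integer, so at most $d_0+d_L$ applications of the claim produce a reachable target as close to $T$ as desired.

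Let $T\in\mathcal V$ be unreachable. Then $n^*>\rho-e\ge0$, and Lemma 3 gives $\kappa>0$. Fix a minimal pair. The claim is invariant under duality, so assume $n_1>0$.

Let $k$ be the largest index in $\{0,\dots,L-1\}$ with $a_k=\alpha_k$, which exists because $a_0=\alpha_0=0$. Then $x_k>0$. For $k\ge1$ this is Lemma 2. For $k=0$, minimality implies that some $x_q$ is positive, and $x_0\ge x_q$.

We can therefore choose a functional $\psi$ on $V_0$ that vanishes on $\ker W_{0\to k}$ but not on $N$. Since $\kappa>0$, we can also choose

$$v\in(\operatorname{im}T\cap\operatorname{im}E)\setminus T(\ker M).$$

Put $T_\varepsilon=T+\varepsilon v\psi$. Then $\operatorname{im}T_\varepsilon\subseteq\operatorname{im}T$ and $\operatorname{im}(T_\varepsilon-M)\subseteq\operatorname{im}E$, so none of $t,e,b_p$ increases. For $q\le k$, the number $a_q$ is unchanged. For $k<q<L$ it increases by at most one, and there $a_q<\alpha_q$. Thus $T_\varepsilon\in\mathcal V$.

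For small $\varepsilon\ne0$ the rank of $T$ cannot drop, so its image and $J$ are unchanged. Because $v\notin T(\ker M)$, we have $\ker T_\varepsilon\cap\ker M=N\cap\ker\psi$, a proper subspace of $N$. This proves the claim. ∎

### A.5 Theorem 3

**Proof.** For bare LatTE, Table 1 follows from the definitions.

*Full LatTE.* Use the chain $W_1,\dots,W_L,I$ with width $R$ at nodes $1,\dots,L$. Its last expanded matrix is the readout $[I\ \ B]$. The conditions with indices below $L$ have the budgets in Table 1. Those involving node $L$ are redundant: $a_L\le e\le\rho=\alpha_L$, $b_L=0$, and the windows $[p,L]$ follow from $b_p\le\beta_p=\gamma_{pL}$ by Lemma 1(b).

*LoRA.* Allow ranks $R_1,\dots,R_L$. Use the chain $I,W_1,I,W_2,\dots,I,W_L$, with width $R_i$ at node $2i-1$ and width zero at even nodes. Consecutive expanded matrices multiply to

$$[W_i\ \ B_i]\,[I;A_i]=W_i+B_iA_i.$$

So the reachable targets are exactly those of LoRA.

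For $j<L$, nodes $2j$ and $2j+1$ are copies of $V_j$ and have the invariants of the original node $j$. The conditions involving node $1$ are redundant: $a_0=0$, $b_0\le e\le\rho$, and windows starting there follow from the prefix inequalities by Lemma 1(b).

Among the remaining conditions with given original indices $p\le q$, the smallest budgets occur at nodes $2p$ and $2q$. They are

$$\alpha_q=\sum_{i\le q}R_i,\qquad\beta_p=\sum_{i>p}R_i,\qquad\gamma_{pq}=\sum_{p<i\le q}R_i,$$

and the total is $\rho=\sum_iR_i$. Taking $R_i=R$ gives Table 1. In both reductions, the same redundancies hold for criterion (1).

*The formulas.* Solving (1) for $R$ gives $\underline R$. Exact recovery is equivalent to (1) together with $e+n^*\le\rho$. Substituting (7) and solving for $R$ gives $R^*$.

If $\underline R$ is finite, raising it to $\lceil5\underline R/3\rceil$ increases the total width of the corresponding chain by at least $2\rho/3$. Theorem 2 then gives exact recovery. ∎

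### A.6 Theorem 4

**Proof.** (a) Every LoRA product has rank at most $\min_id_i$. Assume therefore that $t\le\min_id_i$.

Conditions (C1)–(C3) are monotone in the budgets. The full LatTE row of Table 1 dominates both other rows, which gives the two lower bounds. The bare row multiplied by $L/(L-1)$ dominates the LoRA row, which gives the upper bound on $R_{\rm bare}$.

Now let $R=R_{\rm full}$, and let $(n_1,n_2)$ satisfy (C1)–(C3) for full LatTE. We show that $(n_1+R,n_2+R)$ works for LoRA at rank $2R$.

For (C3), $e+n_1+n_2+2R\le(L+2)R\le2LR$. The prefix budgets, the suffix budgets and the budgets of windows with $p<q$ do not decrease, since $2j\ge j+1$ for $j\ge1$. For a window $[p,p]$, we know that

$$t+(x_p-n_1)_++(y_p-n_2)_+\le d_p+R.$$

If either positive part is at least $R$, the new pair lowers the left side by at least $R$. Otherwise both positive parts become zero, and $t\le d_p$ applies. In either case the new left side is at most $d_p=w_{pp}$, as LoRA requires.

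(b) Surjectivity gives $b_p=0$ for all $p\ge1$. The suffix inequalities then hold, and $(0,0)$ is admissible by Lemma 1(b). The only remaining conditions are $e\le\hat\rho R$ and $a_q\le qR$. These coincide for full LatTE and LoRA, and they give the stated formulas. ∎
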